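# Effective Sharpness Aware Minimization at Every Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Haas et al. (2024) determined how Sharpness Aware Minimization (SAM) must be scaled to perturb every layer of a wide network of fixed depth, and left depth scaling open. We solve this problem for nonlinear residual networks with one matrix per branch. Depth may grow at any rate relative to width, and the branch multiplier may be as large as the critical order $\text{depth}^{-1/2}$. We give necessary and sufficient conditions for stable and for effective perturbations near initialization, among all layerwise scalings, including those that are not power laws. One effective scaling is also stable for any fixed number of steps, with arbitrary constant learning rates and arbitrary batch sizes. The main tool is a bound on the network's Jacobians that is independent of width and depth and holds simultaneously for all weight changes of feature-learning size.

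## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient at adversarially perturbed weights. With layerwise coefficients $a_l\ge0$ and $\omega_l,\lambda_l>0$, one step reads

$$
W^l_{t+1}=W^l_t-\eta_t\lambda_l\nabla_l\mathcal L(W_t+\varepsilon_t),\qquad
\varepsilon^l_t=\rho\,\frac{a_l\nabla_l\mathcal L(W_t)}{\big(\sum_k\omega_k^2\|\nabla_k\mathcal L(W_t)\|_F^2\big)^{1/2}},
\tag{SAM}
$$

where $\nabla_l=\nabla_{W^l}$, and $\varepsilon_t=0$ if the gradient vanishes. We study this rule for networks of width $n$,

$$
h^0=W^0\xi,\qquad x^l=\phi(h^l),\qquad h^l=\kappa h^{l-1}+\beta W^lx^{l-1}\quad(1\le l\le L),\qquad f=W^{L+1}x^L\in\mathbb R,
$$

of two kinds:

- **(R) Residual networks.** Here $\kappa=1$, the depth $L$ is arbitrary, $0<\beta\le1/4$, and $\beta^2L\le\Lambda$ for a fixed $\Lambda$.
- **(M) Multilayer perceptrons.** Here $\kappa=0$, $\beta=1$, and $L$ is fixed.

For (M), Haas et al. (2024) showed that ordinary SAM effectively perturbs only the last layer as $n\to\infty$. Their main theorem identifies the width exponents that repair this, leading to the parameterization $\mu P^2$.

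Growing depth creates a new difficulty. At $\beta=L^{-1/2}$, multiplying bounds for individual blocks gives only $e^{O(\sqrt L)}$. At initialization, independence between blocks provides the missing cancellation. Already the first SAM perturbation destroys that independence.

**Contributions.**

1. We characterize stable and effective perturbation scalings along every width-depth sequence (Theorem 3).
2. We derive the maximal perturbation parameterization in width and depth, unique up to constant factors (Theorem 4). At fixed depth it yields the exponents of Haas et al., except in one case where their statement needs a correction (Remark 6).
3. We prove finite-size stability bounds for training that are uniform in width, depth, data and batch size (Theorem 7).
4. We show that the cancellation between blocks survives every weight change of feature-learning size, even one chosen with full knowledge of the initialization (Theorem 8).

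## 2 Background and related work

**Scaling SAM.** The maximal update parameterization $\mu P$ is due to Yang and Hu (2021), and its spectral formulation to Yang et al. (2023). From Haas et al. (2024) we take the notion of an effective perturbation, the separate numerator and denominator coefficients in (SAM), and the principle that perturbations should be scaled like updates. Combining that principle with known depth-dependent learning rates predicts the scaling in Theorem 4. Our contribution is to prove it, together with the full characterization.

**Training at large depth.** Yang et al. (2024) and Bordelon et al. (2024) developed feature learning at $\beta=L^{-1/2}$ by first sending width to infinity. Yao et al. (2025) prove a depth limit of the infinite-width SGD dynamics under nondegeneracy assumptions. Joint limits are known at initialization (Hayou and Yang, 2023), during training in a scaling with an ODE limit (Chaintron et al., 2026), and during training at $\beta=L^{-1/2}$ for linear networks (Zhang and Hayou, 2026). Zheng et al. (2026) derive width-depth spectral conditions for linear networks and extend them under non-cancellation assumptions. Our bounds cover nonlinear networks at the critical multiplier, without such assumptions or an order of limits.

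**Stability estimates.** Allen-Zhu et al. (2019) control small adversarial weight changes when width is polynomially large in depth. Zhang et al. (2022) identify $L^{-1/2}$ as the stability threshold of ReLU residual networks and analyze overparameterized training. Wong et al. (2026) derive Lipschitz bounds from blockwise Jacobian estimates. Bayer et al. (2023) use rough paths to obtain depth-independent estimates. Here we also need independence of width, and coordinatewise multiplication is not bounded uniformly in $n$ in the normalized Euclidean norm.

Our proof borrows dyadic telescoping from the sewing method (Gubinelli, 2004), and chaining over perturbations of a random path from Davie (2007). Our path seminorm is motivated by Borell's (1975) decomposition of a Gaussian sample into a typical part and a Cameron–Martin part.

## 3 Width scaling alone can lose the hidden layers of deep networks

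For vectors in $\mathbb R^n$, write $\langle u,v\rangle=u^\top v/n$ and $\|u\|^2=\langle u,u\rangle$. The Euclidean norm is $|\cdot|$. We consider arbitrary sequences of networks and deterministic coefficients with $n\to\infty$. Constants in $O(\cdot)$ and $\asymp$ are independent of $n,L,l$ and $\rho$. "With high probability" means with probability tending to one.

**Assumptions.** Inputs lie in a fixed compact set $\mathcal X\subset\mathbb R^d\setminus\{0\}$. The activation is nonconstant, $|\phi(0)|\le1$, $|\phi'|\le1$, and $\phi'$ is Lipschitz. This includes tanh and $\sigma$-gelu, the two activations of Haas et al. The loss derivative is bounded on bounded sets of outputs, uniformly in the label. Batch losses are averages.

The initial entries are independent centered Gaussians, with variance $1$ in $W^0_0$, variance $1/n$ in the hidden matrices, and variance $\nu^2/n^2$ in $W_0^{L+1}$. The readout scale $\nu>0$ may depend on $n$. In $\mu P$ it equals $1$.

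Tildes denote quantities at the weights $W+\varepsilon$. For a perturbation computed from one input $\xi$, we measure each layer's own effect at that input by

$$
\delta_0=\|\varepsilon^0\xi\|,\qquad
\delta_l=L\,\|\beta\varepsilon^l\tilde x^{l-1}\|\quad(1\le l\le L),\qquad
\delta_{L+1}=|\varepsilon^{L+1}\tilde x^L|.
$$

Theorem 3 will justify the factor $L$: stability prevents the average block from contributing more than order $\rho/L$.

**Proposition 1 (Existing scalings).** Let $\nu=1$. With high probability at initialization, the following hold for every example with nonzero loss derivative, all $\rho$ below a positive constant, and $1\le l\le L$.

(a) Ordinary SAM, with $\omega_k=1$ and $a_k=n^{-1/2}$, has
$$\delta_0\asymp\rho n^{-2},\qquad\delta_l\asymp\rho\beta^2L/n,\qquad\delta_{L+1}\asymp\rho.$$

(b) Width-only $\mu P^2$, with $(\omega_0,\omega_l,\omega_{L+1})=(n,1,1/n)$ and $a_k=\sqrt n\,\omega_k$, has
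$$\delta_0\asymp\rho,\qquad\delta_l\asymp\rho\beta^2L,\qquad\delta_{L+1}\asymp\rho.$$

Thus width-only $\mu P^2$ remains correct exactly at the critical multiplier. For $\beta=1/L$, the total effect of its hidden perturbations vanishes with depth.

## 4 Sharpness Aware Minimization under joint width and depth scaling

All results of this section, and Proposition 1, are proved in Appendix B.

### 4.1 Characterization of stable and effective perturbations

We use three reference scales.

| | Input, $l=0$ | Hidden, $1\le l\le L$ | Output, $l=L+1$ |
|---|---|---|---|
| Weight change $s_l$ | $\sqrt n$ | $1/(\beta L)$ | $1/\sqrt n$ |
| Gradient norm $\gamma_l$ | $\nu/\sqrt n$ | $\nu\beta$ | $\sqrt n$ |
| Learning rate $\lambda_l^*$ | $n$ | $1/(\beta^2L)$ | $1/n$ |

A perturbation scaling $(a_l,\omega_l)_l$ will be classified by the numbers

$$
q_l=\frac{a_l\gamma_l}{s_l\big(\sum_k\omega_k^2\gamma_k^2\big)^{1/2}},\qquad Q=q_0+\frac1L\sum_{l=1}^Lq_l.
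$$

Put $\Theta^l=(W^l-W_0^l)/s_l$, and define

$$
\mathcal N_r=\{W:\ \|\Theta^l\|_{\rm op}\le r\text{ for }l\le L,\quad\|\Theta^{L+1}\|_{\rm op}\le r\nu\}.
$$

For fixed $r>0$, this region allows feature changes of order one. A statement holds *near initialization* if, for some fixed $r>0$, with high probability it holds simultaneously for all $W\in\mathcal N_r$ and all single-example perturbations. Such a perturbation is determined by an input in $\mathcal X$ and the sign of a nonzero loss derivative. We allow both signs.

**Definition 2 (Stable and effective perturbations).** A scaling is *stable* if there is a constant $C$ such that, near initialization,

$$\max_l\|\tilde h^l-h^l\|+|\tilde f-f|\le C\rho$$

for all $\rho\in(0,1]$ and all evaluation inputs in $\mathcal X$. It is *effective in all layers* if there is $\rho_0>0$ such that, near initialization, $\delta_l\asymp\rho$ for all $l$ and all $\rho\in(0,\rho_0]$.

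These are quantitative versions of the notions of Haas et al. They require linear dependence on $\rho$, and effectiveness throughout a region instead of at a single step.

**Theorem 3 (Perturbation characterization).** For both (R) and (M):

(a) A scaling is stable if and only if $\max(1,\nu)\,Q+q_{L+1}=O(1)$.

(b) If $Q=O(1)$, there is $\rho_0>0$ such that, near initialization, $\delta_l\asymp\rho q_l$ for all $l$ and all $\rho\le\rho_0$.

(c) A scaling is effective in all layers if and only if $q_l\asymp1$ for all $l$.

### 4.2 Maximal perturbations in width and depth

**Theorem 4 (Width-depth maximal perturbation parameterization).** For both (R) and (M), a stable scaling that is effective in all layers exists if and only if $\nu=O(1)$. In that case, these scalings are exactly those with $q_l\asymp1$ for all $l$.

In particular, let $\nu=O(1)$ and $a_l=a\omega_l$, so that the perturbation has total Frobenius norm $\rho a$. This rule is stable and effective in all layers if and only if, up to a common factor in the $\omega_l$,

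$$
\boxed{\;a\asymp\sqrt{n+\frac1{\beta^2L}},\qquad
\omega_0\asymp\frac n\nu,\qquad
\omega_l\asymp\frac1{\nu\beta^2L}\ \ (1\le l\le L),\qquad
\omega_{L+1}\asymp\frac1n.\;}
\tag{1}
$$

At $\beta=L^{-1/2}$ the radius is of order $\sqrt n$, however deep the network is. At $\beta=1/L$ it is of order $\sqrt{n+L}$, so no product of a power of $n$ and a power of $L$ works for all network shapes.

The characterization applies along training runs with any number of steps and a small constant total learning rate.

**Proposition 5 (Validity during training).** Let $\nu\le1$, let the scaling be stable, and suppose that $\lambda_l\le\lambda_l^*$ for $l\le L$ and $\lambda_{L+1}\le\nu\lambda_{L+1}^*$. For every sufficiently small $r>0$ there is $\tau>0$ with the following property. With high probability, every run with $\sum_t\eta_t\le\tau$, $\rho\le1$, single-example perturbations and arbitrary descent batches stays in $\mathcal N_r$.

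Suppose also that $\nu=1$, $\lambda=\lambda^*$, $q_l\asymp1$, and $\rho$ is sufficiently small. Then every single-example descent step is maximal in every layer:

$$\|W^l_{t+1}-W^l_t\|_{\rm op}\asymp\eta_t\,|\mathcal L'(\tilde f_t,y_t)|\,s_l.$$

**Remark 6 (The fixed-depth theorem).** In case (M), let the readout have standard deviation $n^{-b}$ and learning rate $n^{-c}$, with $c\ge1$. Then $\nu=n^{1-b}$.

- For $b<1$, Theorem 3 shows that stability forces the perturbations before the last layer to vanish.
- For $1\le b\le c$, which includes $\mu P$, (1) gives radius $n^{1/2}$ and layer weights $(n^{b-1/2},n^{b-3/2},n^{-3/2})$.

These are the conclusions of the maximal perturbation theorem of Haas et al. For $b>c$, that theorem prescribes the same radius and the weights $(n^{c-1/2},n^{c-3/2},n^{-3/2})$. Substitution gives $Q=O(1)$ and $q_{L+1}\asymp n^{\min(b-c,1)}$. By Theorem 3(b), the perturbed output then diverges at initialization for every small fixed $\rho>0$. Those exponents describe the gradients after the readout has grown, and are unstable at the first step.

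### 4.3 Generalization to arbitrary batches and learning rates

Call $a_l=\omega_l^2=\lambda_l^*$ the *balanced scaling*. It extends to depth the rule of Haas et al. in which all layers contribute to the denominator. For $\nu=1$ it has $q_l=1/\sqrt3$ in every layer, so it is effective.

**Theorem 7 (Stability of training).** Use the balanced scaling, $\lambda=\lambda^*$, and any $\nu\in[0,1]$. For all $T,\bar\eta,\bar\rho$ there is $C$, independent of $n$ and, in case (R), of $L$ and $\beta$, such that the following holds with probability at least $1-Ce^{-n/C}$.

For every run with $\eta_t\le\bar\eta$ and $\rho\le\bar\rho$, every $t\le T$ and every input in $\mathcal X$,

$$
\max_l\|h^l_t\|+|f_t|\le C,\qquad
\max_l\|\tilde h^l_t-h^l_t\|+|\tilde f_t-f_t|\le C\rho.
$$

The ascent and descent batches may have any size and may depend on the initialization. The same conclusion holds for any algorithm whose perturbations and updates have spectral norms $O(\rho s_l)$ and $O(s_l)$, respectively.

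The last statement covers, after this rescaling, layerwise spectral perturbations and updates such as those of Zhong et al. (2026).

## 5 Signal propagation is stable under all feature-learning weight changes

In case (R), the preceding results rest on the following estimate, proved in Appendix A.

**Theorem 8 (Uniform signal propagation).** For every $R\ge1$ there is $C=C(\phi,\Lambda,R)$ with the following property. Fix any $n,L,\beta$ as in (R), and positive numbers $\pi_1,\dots,\pi_L$ that sum to one. With probability at least $1-Ce^{-n/2}$, simultaneously for all $h^0\in\mathbb R^n$ and all matrices $A^l$ satisfying

$$\|h^0\|\le R,\qquad\sum_{l=1}^L\|A^l\|_{\rm op}^2/\pi_l\le R^2,$$

the states and block Jacobians

$$
h^l=h^{l-1}+(\beta W_0^l+A^l)\phi(h^{l-1}),\qquad
J^l=\mathrm{Id}+(\beta W_0^l+A^l)\operatorname{diag}\phi'(h^{l-1})
$$

obey

$$\max_l\|h^l\|\le C,\qquad\max_{j<l}\|J^l\cdots J^{j+1}\|_{\rm op}\le C.$$

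If also $\max_l\|A^l\|_{\rm op}\le1/C$, these products are invertible and their inverses have norm at most $C$.

The proof approximates every possible trajectory, on each depth interval of relative length $2^{-k}$, by one of only $e^{O(kn)}$ adapted processes. Gaussian concentration controls all of these at once. The approximation is accurate in every coordinate, which allows the argument to be repeated for the Jacobians.

## 6 Future work

Our lower bounds concern single-example perturbations in a fixed neighborhood of initialization. Larger batches and longer runs require control of cancellations between gradients. We do not prove convergence of the dynamics to a joint limit, or transfer of optimal hyperparameters. The uniform bounds above are a natural starting point for both questions. ReLU activations and branches with several matrices also remain to be treated.

## Appendix A. Proof of uniform signal propagation

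### A.1 A seminorm on paths

Let $N=2^K$. Let $G^1,\dots,G^N$ be independent $n\times n$ matrices, where $G^j$ has independent $\mathcal N(0,\sigma_j^2/(nN))$ entries and the $\sigma_j\in[0,\sigma]$ are deterministic. A sequence is *adapted* if its $j$th term is a function of $G^1,\dots,G^j$, and *predictable* if it is a function of $G^1,\dots,G^{j-1}$.

An interval $I=(s,t]$ consists of the steps $s+1,\dots,t$ and has length $|I|=(t-s)/N$. A path on $I$ is a sequence $z^s,\dots,z^t$. On $I$ we write $(G\cdot y)^l=\sum_{s<j\le l}G^jy^j$. For scalar paths $b$ and vector paths $z$, define

$$
[b]_{\theta,I}=|I|^{\theta-1/2}\max_{s\le j<l\le t}\frac{|b^l-b^j|}{((l-j)/N)^\theta},
$$

$$
[\![z]\!]_I^2=\inf_{z=b+c}\left\{\Big(\frac1n\sum_i[b_i]_{1/4,I}^4\Big)^{1/2}+\frac1n\sum_i[c_i]_{1/2,I}^2\right\}.
$$

Then $[\![\cdot]\!]_I$ is a seminorm that vanishes on constant paths.

**Lemma A.1 (Properties of the seminorm).**

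(a) On $I$, $\|z^l-z^j\|\le2|I|^{1/2}[\![z]\!]_I$.

(b) For any partition of $I$ into intervals $J$, $[\![z]\!]_I^2\le\sum_J[\![z]\!]_J^2$. In particular, $[\![z]\!]_I^2\le N\sum_{j\in I}\|z^j-z^{j-1}\|^2$.

(c) There is a deterministic set $\mathcal C_I$ of at most $10^{8n}$ paths such that every $z$ with $z^s=0$ and $[\![z]\!]_I\le1$ is within $3|I|^{1/2}$ of a member, in every coordinate and at every time.

(d) If $y$ is predictable and $\|y^j\|\le1$, then for an absolute constant $C_0$ and all $x>0$,
$$\mathbb P\big([\![G\cdot y]\!]_I>\sigma(C_0+x)\big)\le e^{-nx^2/2}.$$

*Proof.* (a) Each scalar increment is at most $|I|^{1/2}[b]_{\theta,I}$, and the normalized $\ell^2$ norm is at most the normalized $\ell^4$ norm.

(b) For $\theta\in\{1/4,1/2\}$, the Cauchy–Schwarz and Hölder inequalities give

$$
|b^l-b^j|\le\sum_J[b]_{\theta,J}|J|^{1/2-\theta}|J\cap(j,l]|^\theta
\le\Big(\sum_J[b]_{\theta,J}^2\Big)^{1/2}|I|^{1/2-\theta}\Big(\frac{l-j}N\Big)^\theta.
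$$

Thus $[b]_{\theta,I}^2\le\sum_J[b]_{\theta,J}^2$. Concatenate the increments of decompositions on the intervals $J$, and apply Minkowski's inequality to the fourth-moment term. For the last assertion, partition into single steps and take $b=0$.

(c) Choose $z=b+c$ with $b^s=c^s=0$ for which the expression in braces is at most $2$. The integers $m_i=\max(1,\lceil[b_i]_{1/4,I}^4\rceil)$ sum to at most $5n$. There are at most $2^{5n}$ such integer vectors.

Rescale time to $[0,1]$, divide $b_i$ by $|I|^{1/2}$, and extend it to $[0,1]$ with the same Hölder constant. It varies by at most $1$ over time $1/m_i$. Rounding its values at multiples of $1/m_i$ to the nearest integer gives a step function within distance $3/2$. The rounded values start at zero and change by at most $2$, leaving at most $5^{m_i}$ possibilities. Hence $10^{5n}$ paths suffice for $b$. The same argument with $m_i=\max(1,\lceil[c_i]_{1/2,I}^2\rceil)$ uses $10^{3n}$ paths for $c$.

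(d) Let $B$ be a walk with independent $\mathcal N(0,\sigma^2\mathrm{Id}/N)$ increments. Given the past, $G^jy^j$ is centered Gaussian with covariance $\sigma_j^2\|y^j\|^2\mathrm{Id}/N$. For convex $\psi$ and standard Gaussian $Z$, the function $t\mapsto\mathbb E\psi(tZ)$ is even and convex, hence nondecreasing for $t\ge0$. Replacing increments from last to first therefore gives

$$\mathbb E e^{u[\![G\cdot y]\!]_I}\le\mathbb E e^{u[\![B]\!]_I}\qquad(u\ge0).$$

The $1/4$-Hölder seminorm of Brownian motion on $[0,1]$ has a finite fourth moment. Taking $c=0$ and using Brownian scaling gives $\mathbb E[\![B]\!]_I\le C_0\sigma$. By (b), $[\![B]\!]_I$ is a $\sigma/\sqrt n$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration bounds the right side by $\exp(C_0\sigma u+\sigma^2u^2/(2n))$. Markov's inequality finishes the proof. ∎

### A.2 Approximation by adapted paths

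Let $\mathcal D_k$ be the dyadic intervals of length $2^{-k}$. Call a sequence of maps $F^j:\mathbb R^n\to\mathbb R^n$ *admissible* if each is $1$-Lipschitz and $\|F^j(0)\|\le1$. A *list* is a family of random objects with a deterministic index set.

**Lemma A.2 (Adapted approximation).** For every $\Gamma\ge1$ there are $k_0\ge2$ and $C$, depending only on $\Gamma$ and $\sigma$, with the following property. For each $I\in\mathcal D_k$, $1\le k\le K$, fix a list $\mathcal F_I$ of at most $e^{\Gamma kn}$ predictable admissible sequences on $I$. Then there are lists $\mathcal Z_I$ of at most $e^{Ckn}$ adapted paths, and an event of probability at least $1-Ce^{-n}$, on which the following holds.

Let $k_0\le k_1\le K$ and $I_0\in\mathcal D_{k_1}$. Consider any admissible $F$ and any $z,u$ on $I_0$, not necessarily adapted, such that

$$
z^j=z^{j-1}+G^jF^j(z^{j-1})+u^j,\qquad\max_j\|z^j\|\le1,\qquad N\sum_j\|u^j\|^2\le\Gamma^2.
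$$

Suppose that there are choices $F_I\in\mathcal F_I$, for the dyadic $I\subseteq I_0$, whose errors $d_I=\max_{j\in I}\sup_{\|x\|\le1}\|F^j(x)-F_I^j(x)\|$ satisfy

$$
\sum_{I\in\mathcal D_k,\ I\subseteq I_0}d_I^2\le\Gamma^2k^22^{-k}\qquad(k_1\le k\le K).
\tag{2}
$$

Then

$$\max_{j,l}\|z^l-z^j\|\le Ck_12^{-k_1/2},\tag{3}$$

and there are choices $z_I\in\mathcal Z_I$ such that

$$
\sum_{I\in\mathcal D_k,\ I\subseteq I_0}\ \max_{j,i}|z_i^j-z_{I,i}^j|^2\le Ck^22^{-k}\qquad(k_1\le k\le K).
\tag{4}
$$

*Proof.* **The event.** Let $\Pi$ be the projection onto $\{\|x\|\le1\}$. By a volume comparison, this ball contains at most $e^{Ckn}$ points of $2^{-k}\mathbb Z^n$. For each such point $g$, each $I\in\mathcal D_k$ and each $H\in\mathcal F_I$, define on $I$

$$
\bar y^j=H^j(g),\qquad\zeta=g+G\cdot\bar y,\qquad\hat y^j=H^j(\Pi\zeta^{j-1}).
\tag{5}
$$

The path $\zeta$ is adapted. The sequences $\bar y$ and $\hat y$ are predictable and have norm at most $2$.

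For $k\ge2$, let $\mathcal Y_I$ consist of zero, all these sequences, and the restrictions to $I$ of those constructed for its parent. This list has at most $e^{Ckn}$ members. Apply Lemma A.1(d), with $x$ a large multiple of $\sqrt k$, to $\Pi((y-y')/m)$ for all $y,y'\in\mathcal Y_I$ and all powers of two $m\in[2^{-k},4]$. A union bound over these choices, $I$ and $k$ gives, with probability at least $1-Ce^{-n}$,

$$
[\![G\cdot(y-y')]\!]_I\le C\sqrt k\Big(\max_{j\in I}\|y^j-y'^j\|+2^{-k}\Big)\qquad(y,y'\in\mathcal Y_I).
\tag{6}
$$

The standard bound $\mathbb P(\|G^j\|_{\rm op}>\sigma(2+x)/\sqrt N)\le e^{-nx^2/2}$ lets us also require

$$\max_j\|G^j\|_{\rm op}\le C\sqrt{K/N}.\tag{7}$$

The rest of the proof is deterministic. All intervals below lie in $I_0$.

**Two errors.** Put $y^j=F^j(z^{j-1})$. For $I=(s,t]\in\mathcal D_k$, round the coordinates of $z^s$ toward zero to obtain $g\in2^{-k}\mathbb Z^n$. Use this $g$ and $H=F_I$ in (5), and call the results $\bar y_I,\zeta_I,\hat y_I$. Set

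$$
e_I=\max_{j\in I}\|y^j-\hat y_I^j\|,\qquad v_I=[\![z-\zeta_I]\!]_I,\qquad
E_k^2=\sum_{I\in\mathcal D_k}e_I^2,\qquad V_k^2=\sum_{I\in\mathcal D_k}v_I^2,
$$

and $S=\sum_{k=k_1}^K\sqrt k\,(E_k+2^{-k/2})<\infty$.

Since $\Pi z^j=z^j$, Lemma A.1(a) gives $e_I\le d_I+2^{-k}+2\cdot2^{-k/2}v_I$. By (2),

$$E_k\le C2^{-k/2}(k+V_k).\tag{8}$$

**The reverse estimate.** Let $U$ be the path of partial sums of $u$. Up to a constant path,

$$z-\zeta_I=U+G\cdot(\hat y_I-\bar y_I)+G\cdot(y-\hat y_I).$$

We bound the seminorm of each term in $\ell^2$ over $I\in\mathcal D_k$. By Lemma A.1(b), the first contributes at most $\Gamma$.

For the second, (6) gives $[\![\zeta_I]\!]_I\le C\sqrt k$. Hence $\|\hat y_I^j-\bar y_I^j\|\le\|\zeta_I^{j-1}-g\|\le C\sqrt k\,2^{-k/2}$. Another application of (6) bounds the seminorm of the second term by $Ck2^{-k/2}$. Its total contribution is at most $Ck$.

For the third, let $\hat y_{(m)}$ concatenate the $\hat y_J$ over $J\in\mathcal D_m$. Then

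$$y-\hat y_{(k)}=\sum_{m=k+1}^K(\hat y_{(m)}-\hat y_{(m-1)})+(y-\hat y_{(K)}).$$

On $J\in\mathcal D_m$ with parent $J'$, the $m$th summand is a difference of members of $\mathcal Y_J$ and has norm at most $e_J+e_{J'}$. By (6) and Lemma A.1(b), it contributes at most $C\sqrt m\,(E_m+E_{m-1}+2^{-m/2})$. By (7) and Lemma A.1(b), the final remainder contributes at most $C\sqrt K E_K$. Altogether,

$$V_k\le C(k+S).\tag{9}$$

**Closing the estimates.** Equations (8) and (9) give

$$S\le C\sum_{k\ge k_0}\sqrt k\,2^{-k/2}(k+S),$$

where $C$ does not depend on $k_0$. Choose $k_0$ so that the coefficient of $S$ on the right is at most $1/2$. Then $S\le C$ and $V_k\le Ck$. In particular, $[\![z]\!]_{I_0}\le v_{I_0}+[\![\zeta_{I_0}]\!]_{I_0}\le Ck_1$, which proves (3).

Finally, let $\mathcal Z_I$ consist of all paths $\zeta+mc$, where $\zeta$ comes from (5), $c\in\mathcal C_I$, and $m\le Ck+1$ is a positive multiple of $2^{-k}$. These paths are adapted, and their number is $e^{O(kn)}$. Choose $m\in[v_I,v_I+2^{-k}]$ and apply Lemma A.1(c) to $(z-\zeta_I)/m$, shifted to start at zero. Some member of $\mathcal Z_I$ approximates $z$ in every coordinate and at every time to within

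$$2^{-k}+3\cdot2^{-k/2}(v_I+2^{-k}).$$

Squaring and summing proves (4). ∎

### A.3 Proof of Theorem 8

**Subdividing the blocks.** Give block $l$ a total of $n_l=\lceil L\pi_l\rceil$ consecutive steps. Append idle steps to reach the next power of two, $N=2^K$, so that $L\le N\le4L$. Put $G^j=\beta W_0^l$ at the first step of block $l$, and $G^j=0$ at all other steps. We may take $\sigma=2\sqrt\Lambda$.

Let $j_l$ be the time at which block $l$ begins. For $\alpha\in[0,1]$, put $H^0=h^0$ and, for steps $j$ in block $l$,

$$
H^j=H^{j-1}+\alpha G^j\phi(H^{j-1})+u^j,\qquad u^j=\frac\alpha{n_l}A^l\phi(H^{j_l}).
$$

The path is constant on idle steps. For $\alpha=1$ it equals $h^l$ at the end of block $l$. Write $M_t=\max(1,\max_{j\le t}\|H^j\|)$. Since $\|\phi(x)\|\le1+\|x\|$ and $N/n_l\le4/\pi_l$,

$$N\sum_{j\le t}\|u^j\|^2\le16R^2M_t^2.\tag{10}$$

We will choose constants $k_1\le k_2$ depending only on $\phi,\Lambda,R$. Assume for now that $K\ge k_2$.

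**The forward pass.** For a power of two $M\ge1$, apply Lemma A.2 with $\Gamma=4R$ and, at level $k$, the list of maps

$$x\mapsto\alpha'\phi(Mx)/M,\qquad\alpha'\in2^{-k}\mathbb Z\cap[0,1].$$

For every $\alpha\in[0,1]$, the map $F(x)=\alpha\phi(Mx)/M$ satisfies (2), because $d_I\le2\cdot2^{-k}$. Choose $k_1\ge k_0$ so that the bound in (3) is at most $1/4$. This choice is independent of $M$. Put $M_*=2^{2^{k_1}}R$, and intersect the events for the finitely many $M\le4M_*$.

Suppose $M_N\le2M_*$. For $(s,t]\in\mathcal D_{k_1}$, choose $M\in[M_t,2M_t)$. By (10), the lemma applies to $H/M$ on this interval. It gives $M_t\le M_s+M/4$, so $M_t\le2M_s$. There are $2^{k_1}$ intervals and $M_0\le R$, hence $M_N\le M_*$.

Now $M_N$ is continuous in $\alpha$ and is at most $R$ at $\alpha=0$. We have just shown that it takes no value in $(M_*,2M_*]$. Therefore $M_N\le M_*$ at $\alpha=1$, simultaneously for all permitted $h^0$ and $A$.

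**The Gaussian part of the Jacobian.** Set $\alpha=1$ and fix a power of two $M\in[M_*,2M_*)$. On each interval in $\mathcal D_{k_1}$, (4) holds for $H/M$ with the lists $\mathcal Z_I$ belonging to this $M$. Define new lists of maps by

$$x\mapsto\phi'(Mz_I^{j-1})\odot x,\qquad z_I\in\mathcal Z_I.$$

They are predictable and admissible. Since $\phi'$ is Lipschitz and (4) controls every coordinate, they satisfy (2), with some constant $\Gamma'$, for $F^j(x)=\phi'(H^{j-1})\odot x$. Apply Lemma A.2 a second time. Choose its starting level $k_2\ge k_1$ large enough that the lemma applies and the bound in (3) is at most $1/3$.

Let $P_{i,j}$ be the ordered product of the matrices $\mathrm{Id}+G^m\operatorname{diag}\phi'(H^{m-1})$ over $i<m\le j$. For $(s,t]\in\mathcal D_{k_2}$ and $x\ne0$, apply (3), with $u=0$, to the path $P_{s,j}x$ divided by its maximal norm. This gives

$$\max_j\|P_{s,j}x-x\|\le\tfrac13\max_j\|P_{s,j}x\|,$$

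and hence $\|P_{s,j}-\mathrm{Id}\|_{\rm op}\le1/2$. Within this interval, $P_{i,j}=P_{s,j}P_{s,i}^{-1}$ and its inverse have norm at most $3$. Multiplying over the $2^{k_2}$ intervals yields

$$\|P_{i,j}\|_{\rm op},\ \|P_{i,j}^{-1}\|_{\rm op}\le C_1\qquad(0\le i\le j\le N).\tag{11}$$

If instead $K<k_2$, then $L<2^{k_2}$. With probability at least $1-2^{k_2}e^{-n/2}$, all $\|W_0^l\|_{\rm op}\le3$. Since $\beta\le1/4$, both the forward bound and (11) then follow by multiplying bounds for individual blocks.

**The full Jacobian.** Write $J^l=P^l+A^l\operatorname{diag}\phi'(h^{l-1})$. Consecutive products of the $P^l$ satisfy (11), and $\sum_l\|A^l\|_{\rm op}\le R$ by Cauchy–Schwarz. Expanding according to which factors contain $A^l$ gives

$$\|J^l\cdots J^{j+1}\|_{\rm op}\le C_1\prod_m(1+C_1\|A^m\|_{\rm op})\le C_1e^{C_1R}.$$

If $\|A^l\|_{\rm op}\le1/(2C_1)$, then $J^l$ is invertible and $\|(J^l)^{-1}-(P^l)^{-1}\|_{\rm op}\le2C_1^2\|A^l\|_{\rm op}$. The same expansion bounds the inverse products by $C_1e^{2C_1^3R}$. ∎

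## Appendix B. Proof of the main results

### B.1 Features and gradients

Put $w=n(W^{L+1})^\top$ and $p^l=n\nabla_{h^l}f$. Then $f=\langle w,x^L\rangle$ and $\|w-w_0\|=\|\Theta^{L+1}\|_{\rm op}$. For $1\le l\le L$,

$$
\nabla_0f=\frac{p^0\xi^\top}n,\qquad
\nabla_lf=\frac{\beta p^l(x^{l-1})^\top}n,\qquad
\nabla_{L+1}f=(x^L)^\top.
\tag{12}
$$

For a deterministic positive probability vector $\pi$, define the convex set

$$
\mathcal B(\pi,R)=\Big\{W:\ \|\Theta^0\|_{\rm op}\le R,\quad\sum_{l=1}^L\frac{\|\Theta^l\|_{\rm op}^2}{L^2\pi_l}\le R^2\Big\}.
$$

**Lemma B.1 (Upper bounds).** For each $R$ there is $C$, independent of $\pi$, such that with probability at least $1-Ce^{-n/C}$ we have $\|w_0\|\le2\nu$ and, for all $W,W'\in\mathcal B(\pi,R)$ and $\xi,\xi'\in\mathcal X$,

$$\|h^l\|+\|x^l\|\le C,\qquad\|p^l\|\le C\|w\|,$$

$$
\|h^l(W,\xi)-h^l(W',\xi')\|\le C\Big(|\xi-\xi'|+\|\Theta^0-\Theta'^0\|_{\rm op}+\frac1L\sum_{k=1}^L\|\Theta^k-\Theta'^k\|_{\rm op}\Big).
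\tag{13}
$$

*Proof.* The bounds $\|w_0\|\le2\nu$ and $\|W_0^0\|_{\rm op}\le C\sqrt n$ hold with the stated probability. Allow inputs in a ball containing $\mathcal X$. In case (R), Theorem 8 with $A^l=\Theta^l/L$ bounds all states and Jacobian products. In case (M), the same bounds follow from $\|W_0^l\|_{\rm op}\le3$, since $L$ is fixed. This gives the first display. Along a segment of weights and inputs,

$$\dot h^l=J^l\dot h^{l-1}+L^{-1}\dot\Theta^lx^{l-1},$$

where $J^l=\partial h^l/\partial h^{l-1}$. Solving this recursion and integrating gives (13). ∎

**Lemma B.2 (Nondegeneracy).** There is $r_0\in(0,1]$ such that, with high probability,

$$\|x^l\|\asymp1,\qquad\|p^l\|\asymp\nu\qquad(0\le l\le L),$$

uniformly over $W\in\mathcal N_{r_0}$ and $\xi\in\mathcal X$. Consequently $\|\nabla_lf\|_F\asymp\gamma_l$ for $0\le l\le L+1$.

*Proof.* Lemma B.1 with uniform $\pi$ gives the upper bounds. Since $p^l$ is linear in $w$, we may take $\nu=1$. By compactness, it suffices to fix $\xi_0\in\mathcal X$ and find $r>0$ for which the lower bounds hold when $|\xi-\xi_0|\le r$ and $W\in\mathcal N_r$. Bars denote values at $(W_0,\xi_0)$. By (13), $\|h^l-\bar h^l\|\le Cr$.

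*Case (R).* Choose a bounded open interval $U$ on which $|\phi|$ and $|\phi'|$ are bounded away from zero, and let $U'$ be its middle third. Given the past, $\bar h^l-\bar h^{l-1}$ is centered Gaussian with covariance $\beta^2\|\phi(\bar h^{l-1})\|^2\mathrm{Id}$. By the strong Markov property, this chain can be realized as

$$\bar h^l=\bar h^0+B(\tau_l),\qquad\tau_l=\beta^2\sum_{j<l}\|\phi(\bar h^j)\|^2,$$

where $B$ is an $n$-dimensional Brownian motion independent of $\bar h^0$ and $\bar w$. The upper bounds imply $\tau_L\le C_2$ with high probability, for a constant $C_2$.

Consider the event that $|\bar w_i|\ge1$ and $\bar h_i^0+B_i(\tau)\in U'$ for all $\tau\le C_2$. These events are independent over $i$ and have a fixed positive probability. Hence, with high probability, at least $cn$ coordinates satisfy $|\bar w_i|\ge1$ and $\bar h_i^l\in U'$ for all $l$.

For small $r$ and each $l$, Chebyshev's inequality shows that at least half of these coordinates satisfy $|w_i|\ge1/2$ and $h_i^l\in U$. This bounds $\|x^l\|$ and $\|p^L\|=\|w\odot\phi'(h^L)\|$ from below. Finally, $p^l=(J^L\cdots J^{l+1})^\top p^L$ and $\|A^k\|_{\rm op}\le r$. The inverse bound in Theorem 8 gives the claim.

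*Case (M).* Let $u^l=n\nabla_{x^l}f$. We use the fixed-depth master theorem at initialization (Yang, 2020). For continuous, polynomially bounded $\psi$, it states that $n^{-1}\sum_i\psi(\bar h_i^l,\bar u_i^l)$ converges almost surely to $\mathbb E\psi(Z_l,Z_l')$. Here $Z_l,Z_l'$ are independent centered Gaussians with

$$
\mathbb EZ_0^2=|\xi_0|^2,\qquad\mathbb EZ_{l+1}^2=\mathbb E\phi(Z_l)^2,\qquad
\mathbb EZ_L'^2=1,\qquad\mathbb EZ_{l-1}'^2=\mathbb EZ_l'^2\,\mathbb E\phi'(Z_l)^2.
$$

These variances are positive because $\phi$ is nonconstant. So $\|\bar x^l\|$ and $\|\bar p^l\|$ have positive limits, and the normalized $\ell^4$ norms of the $\bar u^l$ are bounded.

Since $\phi'$ is bounded and Lipschitz, the normalized $\ell^4$ norm of $\phi'(h^l)-\phi'(\bar h^l)$ is at most $C\sqrt r$. The recursions $p^l=\phi'(h^l)\odot u^l$ and $u^{l-1}=(W^l)^\top p^l$ now give

$$\|p^l-\bar p^l\|\le\|u^l-\bar u^l\|+C\sqrt r,\qquad\|u^{l-1}-\bar u^{l-1}\|\le C\|p^l-\bar p^l\|+Cr.$$

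Starting from $\|u^L-\bar u^L\|\le r$, we obtain $\|p^l-\bar p^l\|\le C\sqrt r$ for every $l$. A small $r$ preserves the lower bounds.

In both cases, the gradient estimate follows from (12). ∎

### B.2 Proof of Theorem 3

Work on the event of Lemma B.2. For a single example, the magnitude of the loss derivative cancels in (SAM). Each $\varepsilon^l$ is therefore a multiple of the rank-one matrix $\nabla_lf$, with a common sign. On $\mathcal N_{r_0}$,

$$\|\varepsilon^l\|_{\rm op}=\|\varepsilon^l\|_F\asymp\rho q_ls_l.\tag{14}$$

By (12),

$$
\delta_0=\frac{\|\varepsilon^0\|_{\rm op}}{s_0}|\xi|,\qquad
\delta_l=\frac{\|\varepsilon^l\|_{\rm op}}{s_l}\,\frac{|\langle x^{l-1},\tilde x^{l-1}\rangle|}{\|x^{l-1}\|}\quad(1\le l\le L+1).
\tag{15}
$$

**Sufficiency in (a), and (b).** Suppose $Q=O(1)$, and choose $\pi_l=(1+q_l)/\sum_{k=1}^L(1+q_k)$. For $\rho\le1$, both $W$ and $W+\varepsilon$ have $\|\Theta^l\|_{\rm op}\le C(1+q_l)$ for $l\le L$. Since

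$$\sum_{l=1}^L\frac{(1+q_l)^2}{L^2\pi_l}=\Big(\frac1L\sum_{l=1}^L(1+q_l)\Big)^2\le(1+Q)^2,$$

both lie in $\mathcal B(\pi,R)$ for a constant $R$. Equations (13) and (14) give $\max_l\|\tilde h^l-h^l\|\le C\rho Q$ at every input. Moreover,

$$|\tilde f-f|\le|\langle w,\tilde x^L-x^L\rangle|+|\varepsilon^{L+1}\tilde x^L|\le C\rho(\nu Q+q_{L+1}).$$

This proves sufficiency in (a). For $\rho$ below a positive constant, we also have $\|\tilde x^l-x^l\|\le\|x^l\|/2$. Then (14) and (15) prove (b).

**Necessity in (a).** Fix $W=W_0$, and evaluate the network at the perturbation input. Let a dot denote the derivative in $\rho$ at zero, with $n$ and $L$ fixed. Stability implies $\|\dot h^L\|+|\dot f|\le C$. The chain rule gives

$$
\langle p^L,\dot h^L\rangle=\sum_{l=0}^L\langle\nabla_lf,\dot\varepsilon^l\rangle_F,\qquad
\dot f=\sum_{l=0}^{L+1}\langle\nabla_lf,\dot\varepsilon^l\rangle_F.
$$

All summands have the same sign, and the $l$th has magnitude of order $\gamma_ls_lq_l$. The products $\gamma_ls_l$ equal $\nu$, $\nu/L$ and $1$ for input, hidden and output layers. Since $\|p^L\|\le C\nu$, the first identity forces $Q=O(1)$. The second forces $\nu Q+q_{L+1}=O(1)$.

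**Part (c).** Sufficiency follows from (b). For necessity, fix $W=W_0$ and let $\rho\downarrow0$ at fixed $n,L$. Equations (14) and (15) give $\lim\delta_l/\rho\asymp q_l$. Effectiveness therefore forces $q_l\asymp1$. ∎

### B.3 Proofs of Theorem 4 and Proposition 1

The first two assertions of Theorem 4 follow from Theorem 3(a) and (c). If $a_l=a\omega_l$, then $\sum_lq_l^2s_l^2=a^2$, and $q_l$ is a common multiple of $\omega_l\gamma_l/s_l$. Thus $q_l\asymp1$ for all $l$ if and only if $\omega_l\asymp s_l/\gamma_l$ up to a common factor and

$$a^2\asymp\sum_ls_l^2=n+\frac1{\beta^2L}+\frac1n.$$

This is (1).

In both cases of Proposition 1, $\sum_k\omega_k^2\gamma_k^2=n+\beta^2L+1/n\asymp n$. Hence $(q_0,q_l,q_{L+1})$ is of order $(n^{-2},\beta^2L/n,1)$ in (a), and of order $(1,\beta^2L,1)$ in (b). Apply Theorem 3(b). ∎

### B.4 Proofs of Proposition 5 and Theorem 7

Suppose that all $\|x^l\|$, $\|p^l\|$ and $\|w\|$ are bounded at the perturbed weights, uniformly over $\mathcal X$. Then the output and loss derivative are bounded. By (12), every batch gradient at these weights satisfies

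$$\lambda_l^*\|\nabla_l\mathcal L\|_{\rm op}\le Cs_l\qquad(0\le l\le L+1).\tag{16}$$

For Proposition 5, take $r\le r_0/2$. Section B.2 and Lemma B.1 show that these hypotheses hold whenever $W_t\in\mathcal N_r$, because $\|\tilde w\|\le3\nu+Cq_{L+1}=O(1)$. By (16), one step changes $\Theta^l$ by at most $C\eta_t$ for $l\le L$, and changes $\Theta^{L+1}$ by at most $C\nu\eta_t$. Induction proves the first assertion with $\tau=r/C$. Under the additional hypotheses, (14) places $W_t+\varepsilon_t$ in $\mathcal N_{r_0}$ for small $\rho$. Lemma B.2 and $\lambda_l^*\gamma_l=s_l$ give the second assertion.

For Theorem 7, use the norm

$$\|\Theta\|_\star^2=\|\Theta^0\|_{\rm op}^2+\frac1L\sum_{l=1}^L\|\Theta^l\|_{\rm op}^2+\|\Theta^{L+1}\|_{\rm op}^2.$$

For every batch, the balanced scaling satisfies $\sum_l\|\varepsilon^l\|_F^2/\lambda_l^*\le\rho^2$. A perturbation therefore changes $\Theta$ by at most $\rho$ in this norm.

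On $\{\|\Theta\|_\star\le R\}$, Lemma B.1 applies with uniform $\pi$, and $\|w\|\le2+R$. By (16), a descent step whose gradient is evaluated in this set has norm at most $C(R)\bar\eta$. Consequently $\|\Theta_t\|_\star\le R_t$ for the deterministic sequence

$$R_0=0,\qquad R_{t+1}=R_t+C(R_t+\bar\rho)\,\bar\eta.$$

Intersect the events of Lemma B.1 for the radii $R_t+\bar\rho$, $t\le T$. These events do not depend on the data. The lemma bounds the features and outputs. Equation (13) and Cauchy–Schwarz bound the feature perturbations by $C\rho$, and $\|\tilde w-w\|\le\rho$ then gives the same bound for the output.

For an algorithm with the stated spectral bounds, perturbations and updates have $\star$-norms $O(\rho)$ and $O(1)$ directly, and the same argument applies. ∎
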